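# WHERE THE INVERSE MOMENT CONDITIONS FOR THE $L_1$ MEDIAN AND ITS QUANTILES CAN FAIL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic dispersion of the $L_1$ median, or of a geometric quantile, is defined and estimated under inverse moment conditions at the unknown quantile. We determine the sets of quantile indices on which these conditions can fail. For nonatomic distributions on $\mathbb R^d$ not carried by a line, and $1\le p<d$, the sets on which the inverse moment of order $p$ is infinite are exactly the $G_\delta$ subsets of the open unit ball which are polar for the kernel $|x|^{-p}$. Rates for the plug in dispersion estimate at almost every index follow, with no density assumption.

*Key words and phrases:* $L_1$ median, geometric quantile, asymptotic dispersion, inverse moment, spatial rank, Riesz potential, polar set.

## 1. Introduction

Consider independent copies $X_1,\dots,X_n$ of a random vector $X$ in $\mathbb R^d$, $d\ge2$, whose distribution $F$ is not carried by a line. For $u$ in the open unit ball $\mathbb B$, the geometric quantile $\theta(u)$ of Chaudhuri (1996) and Koltchinskii (1997) is the minimizer of

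$$h(\phi)-\langle u,\phi\rangle,\qquad\text{where}\quad h(\phi)=E(|X-\phi|-|X|).\tag{1.1}$$

The $L_1$ median is $\theta(0)$. We write $\theta_n(u)$ for any measurable minimizer of the sample version of (1.1).

The asymptotic dispersion $D$ of $\theta_n$ is defined when $E|X-\theta|^{-1}<\infty$. Asymptotic normality then follows from the theory of convex $M$-estimates (Haberman (1989), Niemiro (1992); see Romon (2022) for Hilbert spaces). Bose and Chaudhuri (1993) estimated $D$ for the median by splitting the sample. Bose (1995) showed that the plug in estimate $D_n$ satisfies

$$D_n-D=O_P(n^{-1/2})\qquad\text{if}\quad E|X-\theta|^{-2}<\infty,\tag{1.2}$$

and argued that inverse moments, rather than densities, are what such results need. These moments are taken about an unknown point. The customary way of securing them is still a locally bounded density, as in Möttönen *et al.* (2010) and, on manifolds, Shin and Oh (2023).

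We ask how often they can fail when no regularity of $F$ is assumed. For $p<d$, Fubini's theorem gives $E|X-\phi|^{-p}<\infty$ for almost every *point* $\phi$. This does not settle the matter, because quantiles are drawn towards concentrations of mass, which is where inverse moments diverge. An atom is the quantile of a whole ball of indices. On the real line, almost all quantiles of the Cantor distribution lie in a null set.

Call a set *$p$-polar* if there is a finite measure $\nu$ with $\int|u-v|^{-p}d\nu(v)=\infty$ at each of its points $u$. Such a set has Hausdorff dimension at most $p$. For nonatomic $F$ not carried by a line, we prove the following.

(a) Let $1\le p<d$. The sets $\{u:E|X-\theta(u)|^{-p}=\infty\}$ which occur are exactly the $p$-polar $G_\delta$ subsets of $\mathbb B$. Each occurs for an $F$ with a density.

(b) Among distributions with a density, the sets of indices at which $n^{1/2}(\theta_n(u)-\theta(u))$ has no nonsingular normal limit are exactly the $1$-polar $G_\delta$ subsets of $\mathbb B$.

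(c) The rate (1.2) and its iterated logarithm version hold outside a set of indices of dimension at most two, and so almost everywhere if $d\ge3$. If $d=2$, then $(n/\log n)^{1/2}(D_n-D)$ has a normal limit, possibly zero, at almost every index.

The main result is (a). One half rests on the fact that finiteness of inverse moments is preserved when observations are replaced by their spatial ranks. The other half constructs a distribution whose ranks contain a prescribed component. We have not found either fact, or a description of these exceptional sets, in the literature. We also treat atoms, and give a version for the median itself in exponential families.

## 2. Results and discussion

For $x\ne0$ put

$$U(x)=\frac{x}{|x|},\qquad Q(x)=\frac{I-U(x)U(x)^T}{|x|},$$

and let both vanish at $x=0$. We set $0^{-p}=\infty$ and write $K(x,r)$ for the closed ball with centre $x$ and radius $r$. The positive constants $c,C$ may change from line to line.

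ASSUMPTION L. $F$ is not carried by a straight line.

Under this assumption $h$ is strictly convex and $\theta(u)$ exists and is unique (see Paindaveine and Virta (2020)). The *spatial rank* of $\phi$ is $R(\phi)=EU(\phi-X)$. The subdifferential of $h$ at $\phi$ is $K(R(\phi),F\{\phi\})$, so

$$\theta(u)=\phi\iff|u-R(\phi)|\le F\{\phi\}.\tag{2.1}$$

Weak convergence of $F$ implies pointwise convergence of the convex function $h$. Hence $\theta(u)$ is continuous in $(u,F)$ among distributions satisfying Assumption L. Define

$$\mathcal E_p=\{u\in\mathbb B:E|X-\theta(u)|^{-p}=\infty\},\qquad J=\{u\in\mathbb B:F\{\theta(u)\}>0\}.$$

By (2.1), $J$ consists of one closed ball for each atom, and $R(\theta(u))=u$ on $\mathbb B\setminus J$.

For fixed $p$ and a finite measure $\nu$, write

$$V\nu(x,r)=\int(r+|x-y|)^{-p}d\nu(y),\qquad V\nu(x)=V\nu(x,0).$$

A countable union of $p$-polar sets is $p$-polar. If $V\nu(x)=\infty$ and $q>p$, then $\limsup_{r\to0}r^{-q}\nu(K(x,r))=\infty$. The Vitali covering lemma therefore gives the dimension bound stated in Section 1. See Landkof (1972) for the relation with Riesz capacity.

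THEOREM 2.1. *Let Assumption* L *hold and let $p\ge1$.*

(a) *For every $\phi\in\mathbb R^d$,*
$$E|X-\phi|^{-p}<\infty\iff E|R(X)-R(\phi)|^{-p}<\infty.$$

(b) *The set $\mathcal E_p\setminus J$ is $p$-polar.*

(c) *If $N\subset\mathbb R^d$ is Lebesgue null, so is $\{u\in\mathbb B\setminus J:\theta(u)\in N\}$.*

Part (b) has an exact converse. Let $\Phi$ be the standard normal distribution on $\mathbb R^d$.

THEOREM 2.2. *For $1\le p<d$ and $S\subset\mathbb B$, the following are equivalent.*

(i) *$S=\mathcal E_p$ for some nonatomic $F$ satisfying Assumption* L.

(ii) *$S$ is a $p$-polar $G_\delta$ set.*

(iii) *For every $\epsilon\in(0,1)$, $S=\mathcal E_p$ for some absolutely continuous $F$ with $F\ge(1-\epsilon)\Phi$ as measures.*

We turn to estimation. Fix $u\in\mathbb B\setminus J$ and write $\theta=\theta(u)$, $\theta_n=\theta_n(u)$. For $u\notin\mathcal E_1$, let $D=A^{-1}BA^{-1}$, where

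$$A=EQ(X-\theta),\qquad B=E[U(X-\theta)U(X-\theta)^T]-uu^T.$$

Assumption L makes $A$ positive definite. The plug in estimates are

$$A_n=\frac1n\sum_{i=1}^nQ(X_i-\theta_n),\qquad B_n=\frac1n\sum_{i=1}^nU(X_i-\theta_n)U(X_i-\theta_n)^T-uu^T,$$

and $D_n=A_n^{-1}B_nA_n^{-1}$, with $D_n=0$ if $A_n$ is singular.

THEOREM 2.3. *Let Assumption* L *hold and let $u\in\mathbb B\setminus J$.*

(a) *If $u\notin\mathcal E_1$, then $n^{1/2}(\theta_n-\theta)\Rightarrow N(0,D)$. If $u\in\mathcal E_1$, this sequence is tight and all its limit laws are carried by one line.*

(b) *If $u\notin\mathcal E_2$, then $D_n-D=O_P(n^{-1/2})$. If $u\notin\mathcal E_p$ for some $p>2$, then also $D_n-D=O(n^{-1/2}(\log\log n)^{1/2})$ a.s. Both rates thus hold on $\mathbb B\setminus J$ outside a set of Hausdorff dimension at most two.*

(c) *Let $d=2$, and let $f$ be the density of the absolutely continuous part of $F$. For almost every $u\in\mathbb B\setminus J$,*

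$$(n/\log n)^{1/2}(D_n-D)\Rightarrow f(\theta)^{1/2}(A^{-1}WD+DWA^{-1}).$$

*Here $W$ is a centred Gaussian symmetric matrix with $\operatorname{Var}\operatorname{tr}(HW)=\frac\pi8\{(\operatorname{tr}H)^2+2\operatorname{tr}(H^2)\}$ for symmetric $H$.*

COROLLARY 2.1. *As $F$ ranges over the absolutely continuous distributions, the sets of indices at which $n^{1/2}(\theta_n(u)-\theta(u))$ does not converge to a nonsingular normal law are exactly the $1$-polar $G_\delta$ subsets of $\mathbb B$.*

In the last theorem the index stays at zero and the distribution varies.

THEOREM 2.4. *Let $F$ be nonatomic and not carried by a hyperplane. Let $\mathcal T$ be the interior of $\{t:Ee^{\langle t,X\rangle}<\infty\}$. For $t\in\mathcal T$, let $m(t)$ be the $L_1$ median of $dF_t\propto e^{\langle t,x\rangle}dF$. Then for every $p\ge1$ the set $\{t\in\mathcal T:E_{F_t}|X-m(t)|^{-p}=\infty\}$ is $p$-polar.*

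Examples and comments follow the proofs. We begin with the lemma behind Theorems 2.1 and 2.4.

LEMMA 2.1. *Let $Y$ be a strictly positive random variable, $\omega(r)=E\min(1,r/Y)$ and $p\ge1$. If $EY^{-p}=\infty$, then $E[\omega(Y)^{-p}]=\infty$.*

PROOF. If $EY^{-1}<\infty$, this follows from $\omega(r)\le rEY^{-1}$. Otherwise $\omega(r)/r\to\infty$ as $r\downarrow0$. The variables

$$g_r=\min(1,r/Y)/\omega(r)$$

then tend to zero pointwise, although $Eg_r=1$. Since $\omega(r)$ is nondecreasing and $\omega(r)/r$ is nonincreasing, $g_r\le1/\omega(Y)$ both when $r\ge Y$ and when $r<Y$. By the dominated convergence theorem, $1/\omega(Y)$ cannot be integrable. As $\omega\le1$, neither can its $p$-th power. ∎

PROOF OF THEOREM 2.1. For $y\neq0$ we have

$$|U(y)-U(y-z)|\le2\min(1,|z|/|y|).\tag{2.2}$$

Put $\Delta(y,z)=|y-z|-|y|+\langle U(y),z\rangle\ge0$. For $z\ne0$,

$$\frac{z^T(I-U(y)U(y)^T)z}{2(|y|+|z|)}\le\Delta(y,z)\le\frac{2|z|^2}{|y|}.\tag{2.3}$$

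For the lower bound, let $a=|y|-\langle U(y),z\rangle$. The numerator on the left equals $|y-z|^2-a^2=\Delta(y,z)(|y-z|+a)$, and $|y-z|+a\le2(|y|+|z|)$. For the upper bound, combine (2.2) with the convexity inequality $\Delta(y,z)\le\langle U(y)-U(y-z),z\rangle$.

Fix $\phi$. For $\delta>0$ the matrix

$$M(\delta)=E\,\frac{I-U(X-\phi)U(X-\phi)^T}{|X-\phi|+\delta}$$

is positive definite by Assumption L, and $M(\delta)\ge M(1)/\max(1,\delta)$. With $z=x-\phi\ne0$, convexity and (2.3) give

$$\langle R(x)-R(\phi),z\rangle\ge h(x)-h(\phi)-\langle R(\phi),z\rangle=E\Delta(X-\phi,z)\ge\tfrac12z^TM(|z|)z.$$

Hence, with $c$ depending on $F$ and $\phi$,

$$|R(x)-R(\phi)|\ge c\min(1,|x-\phi|).\tag{2.4}$$

This proves the forward implication in (a).

If $\phi$ is an atom, both expectations in (a) are infinite. If not, let $\omega$ correspond to $Y=|X-\phi|$. By (2.2),

$$|R(x)-R(\phi)|\le2\omega(|x-\phi|),\tag{2.5}$$

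and Lemma 2.1 gives the reverse implication.

Let $\sigma$ be the law of $R(X)$. Since $R(\theta(u))=u$ off $J$, part (a) says that

$$\mathcal E_p\setminus J=\{u\in\mathbb B\setminus J:V\sigma(u)=\infty\}.\tag{2.6}$$

This proves (b).

The set in (c) is contained in the union of $\mathcal E_1\setminus J$ and the sets $R(N_k)$, where $N_k=\{\phi\in N:E|X-\phi|^{-1}\le k\}$. The first has dimension at most $1<d$. The others are null because, by (2.5), $R$ is $2k$-Lipschitz on $N_k$. ∎

Potentials which are infinite exactly on a given polar set go back to Evans (1936) and Deny (1947). We need one whose measure also has a density and a growth bound, so we give a construction.

LEMMA 2.2. *Let $1\le p<d$, and let $S\subset\mathbb B$ be a nonempty $p$-polar $G_\delta$ set. There is a finite absolutely continuous measure $\mu_0$ such that $\{V\mu_0=\infty\}=S$ and $\mu_0(K(u,r))\le Cr^p$ for all $u$ and $r$.*

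PROOF. Let $\lambda_{x,r}$ be the uniform distribution on $K(x,r)$, with $\lambda_{x,0}=\delta_x$. Since $p<d$,

$$V\lambda_{x,r}(u)\asymp(r+|u-x|)^{-p},\tag{2.7}$$

where $\asymp$ means that each side is at most a constant, depending only on $d$ and $p$, times the other.

*Step 1: truncating a potential.* For a finite measure $\nu$ and $T>0$, put
$$\rho_T(x)=\inf\{r>0:V\nu(x,r)\le T\}.$$
Then $V\nu(x,\rho_T(x))=\min(T,V\nu(x))$, and $\rho_T(x)>0$ exactly when $V\nu(x)>T$. The inequality $V\nu(x,r+|x-x'|)\le V\nu(x',r)$ shows that $\rho_T$ is $1$-Lipschitz. In particular $\rho_T(x)+|u-x|\asymp\rho_T(u)+|u-x|$. The measure

$$\nu^{[T]}=\int\lambda_{x,\rho_T(x)/2}\,d\nu(x)$$

has the same mass as $\nu$, and (2.7) gives

$$V\nu^{[T]}\asymp\min(T,V\nu).\tag{2.8}$$

*Step 2: a potential which is infinite exactly on $S$.* Write $S=\bigcap G_k$, with $G_k\subset\mathbb B$ open and decreasing. Take a probability measure $\nu_0$ with $V\nu_0=\infty$ on $S$, and put

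$$d\nu_k(x)=2^{-k}\operatorname{dist}(x,G_k^c)^p\,d\nu_0(x),\qquad k\ge1.$$

This measure has mass at most $2^{-k}$. Its potential is infinite on $S$ and at most $2^{-k}$ off $G_k$. By (2.8), the finite measure $\nu=\sum_k\nu_k^{[1]}$ satisfies $V\nu\asymp\sum_k\min(1,V\nu_k)$. Thus $\{V\nu=\infty\}=S$.

*Step 3: removing the singular part off $S$.* For $x\notin S$ we have $\int_{K(x,r)}|x-y|^{-p}d\nu(y)\to0$ as $r\to0$. By Egorov's theorem, $S^c$ is, up to a $\nu$-null set, a disjoint union of compact sets $L_1,L_2,\dots$ on each of which this convergence is uniform. Choose $r_j>0$ so that the integral with $r=2r_j$ is at most $2^{-j}$ on $L_j$. Let $\tau_j$ be the restriction of $\nu$ to $L_j$.

Given $u$, let $x$ be a point of $L_j$ nearest to $u$. Then $|y-x|\le2|y-u|$ for $y\in L_j$. Splitting the integral at $|y-u|=r_j$ gives

$$V\tau_j(u,r_j)\le V\tau_j(u)\le2^pV\tau_j(u,r_j)+2^{p-j}.$$

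By (2.7), replacing every $\tau_j$ by $\tau_j*\lambda_{0,r_j}$ leaves $\{V\nu=\infty\}$ unchanged. We may therefore assume that $\nu$ is absolutely continuous on $S^c$.

*Step 4: the growth bound.* Define

$$\mu_0=\sum_{T\in\{1,2,4,\dots\}}T^{-1}\nu^{[T]}.$$

By (2.8), $V\mu_0\asymp\sum_T\min(1,V\nu/T)$, which is infinite exactly on $S$. Since $\rho_T>0$ on $S$, Step 3 shows that $\mu_0$ is absolutely continuous.

Fix $u$ and $r>0$, and write $T_0=V\nu(u,r)$ and $\rho=\rho_T(u)$. A point $x$ contributes to $\nu^{[T]}(K(u,r))$ only if $|x-u|\le r+\rho_T(x)/2$. By the Lipschitz property, such a point satisfies

$$|x-u|\le2r+\rho,\qquad\rho\le r+\tfrac32\rho_T(x).\tag{2.9}$$

We also have $\nu(K(u,3s))\le(4s)^pV\nu(u,s)$ for all $s>0$.

If $T\ge T_0$, then $\rho\le r$, so $\nu^{[T]}(K(u,r))\le(4r)^pT_0$.

If $T<T_0$, then $\rho>r$ and $V\nu(u,\rho)=T$, whence $T_0\le(\rho/r)^pT$. Every contributing $x$ satisfies $\lambda_{x,\rho_T(x)/2}(K(u,r))\le(6r/\rho)^d$. This is trivial when $\rho<2r$, and otherwise (2.9) gives $\rho_T(x)\ge\rho/3$. Therefore

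$$\nu^{[T]}(K(u,r))\le(6r/\rho)^d(4\rho)^pT\le Cr^p\,T\,(T/T_0)^{(d-p)/p}.$$

Dividing by $T$ and summing the two geometric series gives $\mu_0(K(u,r))\le Cr^p$. ∎

PROOF OF THEOREM 2.2. Clearly (iii) implies (i). Under (i), $J$ is empty, and (ii) follows from (2.6) and the lower semicontinuity of $V\sigma$.

Assume (ii). If $S$ is empty, take $F=\Phi$. Otherwise take $\mu_0$ from Lemma 2.2 and put $d\mu(v)=\eta(1-|v|)_+\,d\mu_0(v)$. Then $\mu$ is carried by $\mathbb B$, and $\mathbb B\cap\{V\mu=\infty\}=S$. Since $p\ge1$ and $\mu_0$ is finite, we can choose $\eta>0$ so small that, for all $u$ and all $r,s>0$,

$$a:=\mu(\mathbb B)\le\min(\epsilon,\tfrac18),\qquad\mu(K(u,r))\le\frac r2,\qquad\mu\{|v|>1-3s\}\le\frac s4.\tag{2.10}$$

Write $\theta_F$ for the quantile map of $F$. We shall find a fixed point of

$$\Psi(F)=(1-a)\Phi+\mu\circ\theta_F^{-1}.$$

If $F\{|x|>b\}\le s$, then $h(\phi)\ge(1-2s)|\phi|-2b$. Comparison with $\phi=0$ in (1.1) gives $h(\theta_F(u))\le|u||\theta_F(u)|$. Consequently

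$$|\theta_F(u)|\le2b/s\qquad\text{whenever}\quad|u|\le1-3s.\tag{2.11}$$

For $k\ge2$ let $s_k=2^{-k}$, and choose $b_k$ with $\Phi\{|x|>b_k\}\le s_k/2$ and $b_{k+1}\ge2b_k/s_k$. Let $\mathcal K$ consist of the probability measures $F\ge(1-a)\Phi$ such that $F\{|x|>b_k\}\le s_k$ for all $k\ge2$. This set contains $\Phi$ and is convex, tight and weakly closed. Its members satisfy Assumption L.

For $F\in\mathcal K$ we have $\Psi(F)\{|x|>b_2\}\le\frac18+a\le s_2$. By (2.10) and (2.11),

$$\Psi(F)\{|x|>b_{k+1}\}\le\tfrac12s_{k+1}+\mu\{|v|>1-3s_k\}\le s_{k+1}.$$

So $\Psi$ maps $\mathcal K$ into itself. It is weakly continuous, by continuity of $\theta_F(u)$ in $F$ and dominated convergence. The Schauder–Tychonoff theorem yields $F\in\mathcal K$ with $\Psi(F)=F$.

This $F$ has no atoms. Indeed, if $w=F\{x\}$ were positive, then (2.1) and (2.10) would give

$$w=\mu\{v:\theta_F(v)=x\}=\mu(K(R(x),w))\le w/2.$$

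Thus $J$ is empty. Since $\mu$ is absolutely continuous, Theorem 2.1(c) shows that $\mu\circ\theta_F^{-1}$ vanishes on Lebesgue null sets. Hence $F$ has a density.

Finally, $R(\theta_F(v))=v$ on $\mathbb B$, so the law of $R(X)$ is

$$\sigma=(1-a)\,\Phi\circ R^{-1}+\mu.$$

By (2.4) at $\phi=\theta_F(u)$, and because $p<d$, the first term has finite potential at every $u\in\mathbb B$. Now (2.6) gives $\mathcal E_p=\mathbb B\cap\{V\mu=\infty\}=S$. ∎

PROOF OF THEOREM 2.3. Put
$$Y_i=X_i-\theta,\qquad z_n=\theta_n-\theta,\qquad t_n=n^{1/2}z_n,\qquad Z_n=n^{-1/2}\sum_i(U(Y_i)+u).$$
As $u\notin J$, the $Y_i$ are a.s. nonzero, and the bounded summands of $Z_n$ are centred. The vector $z_n$ minimizes

$$\Lambda_n(z)=n^{-1}\sum_i\Delta(Y_i,z)-n^{-1/2}\langle Z_n,z\rangle.$$

Take $\phi=\theta$ in the definition of $M(\delta)$, and let $M_n(\delta)$ be its sample version. From $\Lambda_n(z_n)\le0$ and (2.3),

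$$t_n^TM_n(|z_n|)t_n\le2|Z_n||t_n|.\tag{2.12}$$

Since $M_n(1)\to M(1)$ a.s., it follows that almost surely $\min(1,|z_n|)\le Cn^{-1/2}|Z_n|$ for large $n$. Hence

$$z_n=O_P(n^{-1/2}),\qquad z_n=O(n^{-1/2}(\log\log n)^{1/2})\quad\text{a.s.}\tag{2.13}$$

(a) The case $u\notin\mathcal E_1$ is the known one. By (2.3) and dominated convergence, $n\Delta(Y_1,n^{-1/2}t)\to\frac12t^TQ(Y_1)t$ in $L^1$. So for each $t$,

$$n\Lambda_n(n^{-1/2}t)=\tfrac12t^TAt-\langle Z_n,t\rangle+o_P(1).$$

For convex random functions of this form, with $A$ positive definite and $Z_n$ tight, the minimizers satisfy

$$t_n=A^{-1}Z_n+o_P(1)\tag{2.14}$$

(Hjort and Pollard (1993)). The normal limit follows.

Let $u\in\mathcal E_1$, and let $(t_\infty,Z)$ be a subsequential limit in law of $(t_n,Z_n)$. For fixed $\delta>0$ we eventually have $M_n(|z_n|)\ge M_n(\delta)$. So (2.12) gives $t_\infty^TM(\delta)t_\infty\le2|Z||t_\infty|$ a.s. Letting $\delta\downarrow0$, we see that $t_\infty$ lies a.s. in the linear space $\{t:E[t^TQ(Y_1)t]<\infty\}$. For orthonormal $e_1,e_2$ we have $e_1^TQ(y)e_1+e_2^TQ(y)e_2\ge|y|^{-1}$. As $E|Y_1|^{-1}=\infty$, that space has dimension at most one.

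(b) We follow the argument of Bose (1995). Let $A_n(\theta)$ and $B_n(\theta)$ be the estimates with $\theta$ in place of $\theta_n$. By (2.2),

$$|B_n-B_n(\theta)|\le C|z_n|\,n^{-1}\sum_i|Y_i|^{-1}.\tag{2.15}$$

On the event $\{2|z_n|\le\min_{i\le n}|Y_i|\}$, the mean value theorem gives

$$|A_n-A_n(\theta)|\le C|z_n|\,n^{-1}\sum_i|Y_i|^{-2}.$$

If $E|Y_1|^{-p}<\infty$, then $n^{1/p}\min_{i\le n}|Y_i|\to\infty$ a.s. By (2.13), the event has probability tending to one when $p=2$, and holds eventually a.s. when $p>2$. The two rates now follow from the strong law, together with the central limit theorem and the law of the iterated logarithm for $A_n(\theta)$ and $B_n(\theta)$. By Theorem 2.1(b), the set $\bigcap_{p>2}(\mathcal E_p\setminus J)$ has dimension at most two.

(c) Let $\mathcal L$ denote Lebesgue measure. Almost every point $\phi\in\mathbb R^2$ satisfies

$$|F-f(\phi)\mathcal L|(K(\phi,r))=o(r^2)\qquad(r\to0),\tag{2.16}$$

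$$\int_{|x-\phi|>r}\partial_kQ(x-\phi)\,dF(x)=O(1)\qquad(r\to0),\quad k=1,2.\tag{2.17}$$

The first relation, in which $|\cdot|$ denotes total variation, is Lebesgue's differentiation theorem. The second follows from the theorem of Calderón and Zygmund (1952): for a smooth odd kernel on $\mathbb R^2\setminus\{0\}$, homogeneous of degree $-2$, the principal value integral against a finite measure exists almost everywhere.

By Theorem 2.1(c), both relations hold at $\phi=\theta(u)$ for almost every $u\in\mathbb B\setminus J$. Fix such a $u$. Then $P(|Y_1|\le r)\le Cr^2$, so $u\notin\mathcal E_1$ and

$$E[|Y_1|^{-1};|Y_1|\le r]\le Cr,\qquad E[|Y_1|^{-q};|Y_1|>r]\le Cr^{2-q}\quad(q=3,4).\tag{2.18}$$

We claim that

$$A_n-A_n(\theta)=O_P(n^{-1/2}).\tag{2.19}$$

Put $r_n=\ell n^{-1/2}$ with $\ell$ fixed. By (2.13), it suffices to prove the claim, for each $\ell$, on the event $\{|z_n|\le r_n/2\}$.

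For $|Y_i|>r_n$, Taylor's formula gives

$$Q(Y_i-z_n)-Q(Y_i)=-\sum_kz_{n,k}\,\partial_kQ(Y_i)+O(|z_n|^2|Y_i|^{-3}).$$

By (2.17) and (2.18), the average $n^{-1}\sum_i\partial_kQ(Y_i)1(|Y_i|>r_n)$ has bounded mean and variance. Also $n^{-1}\sum_i|Y_i|^{-3}1(|Y_i|>r_n)=O_P(n^{1/2})$. These observations therefore contribute $O_P(n^{-1/2})$ to (2.19).

The number of observations with $|Y_i|\le r_n$ is $O_P(1)$, and by (2.18) they contribute $O_P(n^{-1/2})$ to $A_n(\theta)$. To bound their contribution to $A_n$, we show that $z_n$ is unlikely to be very close to one of them. Let $Z_n'$ be $Z_n$ with its first summand omitted. By (2.14), independence and a union bound, for $\eta>0$,

$$\begin{aligned}&P\{|Y_i|\le r_n\text{ and }|Y_i-z_n|\le\eta n^{-1/2}\text{ for some }i\le n\}\\&\qquad\le nP(|Y_1|\le r_n)\sup_yP(|A^{-1}Z_n'-y|\le3\eta)+o(1).\end{aligned}$$

Assumption L gives $B\ne0$, so some linear functional of $A^{-1}Z_n'$ has a nondegenerate normal limit. The upper limit of the right side is thus at most $C\ell^2\eta$. Outside the displayed event, each of these observations contributes at most $C\eta^{-1}n^{-1/2}$ to $A_n$. Since $\eta$ is arbitrary, (2.19) follows.

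Let $\xi_{ni}=Q(Y_i)1(|Y_i|>n^{-1/2})$. By (2.18) and (2.19),

$$A_n-A=n^{-1}\sum_i(\xi_{ni}-E\xi_{ni})+O_P(n^{-1/2}).$$

In the plane $Q(y)=ww^T/|y|$, where $w$ is a unit vector perpendicular to $y$. Put $w_\alpha=(\cos\alpha,\sin\alpha)^T$. Applying (2.16) on dyadic annuli, we get for symmetric $H$

$$\frac{\operatorname{Var}\operatorname{tr}(H\xi_{n1})}{\log n}\to\frac{f(\theta)}2\int_0^{2\pi}(w_\alpha^THw_\alpha)^2\,d\alpha=\frac{\pi f(\theta)}8\{(\operatorname{tr}H)^2+2\operatorname{tr}(H^2)\}.$$

Since $|\xi_{ni}|\le Cn^{1/2}=o((n\log n)^{1/2})$, Lindeberg's theorem gives $(n/\log n)^{1/2}(A_n-A)\Rightarrow f(\theta)^{1/2}W$. By (2.15), $B_n-B=O_P(n^{-1/2})$. The result follows from the delta method, because $W$ and $-W$ have the same law. ∎

PROOF OF COROLLARY 2.1. For $e\ne0$, each level set of $x\mapsto\langle e,U(x-\theta)\rangle$ is Lebesgue null. So the covariance matrix $B$ of $U(X-\theta)$ is nonsingular when $F$ has a density. By Theorem 2.3(a), the set in question is $\mathcal E_1$. Now apply Theorem 2.2 with $p=1$. ∎

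PROOF OF THEOREM 2.4. Let $R_t$ be the rank function of $F_t$, and put

$$G(\phi,t)=\int U(x-\phi)e^{\langle t,x-\phi\rangle}dF(x).$$

This is $-R_t(\phi)$ times a positive continuous function, so $G(m(t),t)=0$. The derivative of $G$ in $t$ is

$$\int|x-\phi|\,U(x-\phi)U(x-\phi)^Te^{\langle t,x-\phi\rangle}dF(x).$$

It is jointly continuous, and it is positive definite because $F$ is not carried by a hyperplane.

Fix a closed ball $K\subset\mathcal T$. Since $m$ is continuous, this derivative is at least $cI$ on the compact set $m(K)\times K$. Let $\omega_s$ be the function of Lemma 2.1 for $Y=|X-m(s)|$ under $F_s$. For $s,t\in K$, using $R_s(m(s))=0$ and (2.5),

$$c|t-s|\le|G(m(t),s)|\le C|R_s(m(t))-R_s(m(s))|\le2C\,\omega_s(|m(t)-m(s)|).$$

In particular $m$ is injective on $K$. Let $\nu$ be the image under $m^{-1}$ of the restriction of $F$ to $m(K)$. If $s$ is interior to $K$, then by invariance of domain $m(K)$ contains a ball $K(m(s),\delta)$. On this ball $dF/dF_s$ is bounded below, so

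$$V\nu(s)\ge c\int_{K(m(s),\delta)}\omega_s(|x-m(s)|)^{-p}\,dF_s(x).$$

The integrand is bounded outside the ball. By Lemma 2.1, $V\nu(s)=\infty$ whenever $E_{F_s}|X-m(s)|^{-p}=\infty$. The interiors of countably many balls $K$ cover $\mathcal T$, which completes the proof. ∎

*Remarks.* (a) A closed $k$-dimensional disc is $k$-polar, as its own $k$-dimensional measure shows. So the dimension bound for $\mathcal E_1$ is attained, and so is that for $\mathcal E_2$ when $d\ge3$. In the plane, a nonsingular normal limit can fail on a whole contour $|u|=1/2$, even when $F$ has a density. For distributions with a density in higher dimensions this is impossible. The potential of a measure with a dense set of atoms is infinite on a dense $G_\delta$. Hence in every dimension $d\ge2$ the limit can fail at most indices in the sense of category. For $d=3$, the sets in Corollary 2.1 are the $G_\delta$ subsets of $\mathbb B$ which are polar in the Newtonian sense.

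(b) For $d=2$ and a locally bounded density, Bose and Chaudhuri (1993) obtained the rate $O_P(n^{-\delta})$ for every $\delta<1/2$. Bose (1995, Remark (b)) doubted that the plug in estimate has any comparable rate. Theorem 2.3(c) gives it a better one at almost every index outside $J$. The order $(\log n/n)^{1/2}$ is exact when $f(\theta)>0$, since $W$ has full support among symmetric matrices and the linear map in the limit sends $A$ to $2D\ne0$. The proof also applies to the median itself whenever (2.16) and (2.17) hold there, for instance when $F$ has a Hölder continuous density near it. A related logarithmic factor occurs in the planar Bahadur remainder studied by Arcones (1998).

(c) The fixed point equation in the proof of Theorem 2.2 is close to the optimality condition for sum-of-norms clustering. Our exclusion of atoms parallels the fact that a cluster lies in a ball whose radius is proportional to its mass; see Dunlap and Mourrat (2024) and the work cited there.

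(d) A single point is polar, so these results do not dispense with assumptions at an index fixed in advance, such as $u=0$. For the median, Theorem 2.4 shows that when $d\ge3$ the condition in (1.2) holds at almost every parameter of the exponential family, however singular the nonatomic generating distribution may be. We have not proved a converse to that theorem. Finally, for $p\ge d$ the normal distribution already has $\mathcal E_p=\mathbb B$, which is why the plane needs a separate argument in Theorem 2.3.
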